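# HEAVY-TAILED BANDITS ARE SEARCH GAMES WITH LIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For finitely many unrelated arms with a bounded $(1+\varepsilon)$-th moment, the best trade-off between expected regret and the probability of large regret is known. We characterize this trade-off for an arbitrary class of mean-reward functions. Up to factors polylogarithmic in the horizon, the bandit is equivalent to a game without noise. In the game, holding an arm for $n$ rounds reveals its mean up to an adversarial error $n^{-\varepsilon/(1+\varepsilon)}$, and failure probability $e^{-u}$ corresponds to $u$ lies. The two models have the same minimax expected regret. They also admit the same regret quantiles at all confidence levels simultaneously, apart from an additive term that two arms already incur. No factor depends on the number of arms or the size of the class. Repeating an arm and taking a median of means is therefore a nearly optimal way to use heavy-tailed data under every structure. As applications, we obtain a comparison principle between classes and the budget–tail frontier of heavy-tailed linear bandits.

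## 1 INTRODUCTION

The actions available in a financial problem are seldom unrelated. Portfolios share risk factors, and nearby prices attract similar demand. A learner facing many such actions has to use this structure, while also guarding against a rare run of poor decisions caused by extreme observations.

Anonymous (2027) determined the cost of this protection for a fixed number of unrelated arms. With an expected-regret budget of $\rho$ times the minimax scale $R_T^\star$, the optimal probability of pseudo-regret above $z$ is $\exp\{-\Theta(\rho(z/R_T^\star)^{1/\varepsilon})\}$. Their policy samples each arm repeatedly and keeps only a robust estimate of its mean.

With structure, this use of the data looks wasteful. A policy can pull each arm once and pool weak evidence across arms, relying on the errors to cancel. Robust estimates are biased, so their errors need not cancel. This motivates our question:

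*For a general class of mean rewards, what determines the regret distributions attainable under heavy tails?*

We show that the answer is a search problem without noise. A player buys approximate values of the mean-reward function and pays for accuracy in time and regret. An adversary chooses the errors and may occasionally lie. Every strategy for this game gives a bandit policy. Our main theorem is the converse: every bandit policy, however it pools its observations, gives a strategy for the game. There are three contributions.

**A noise-free characterization of expected regret.** For every class and every $\varepsilon\in(0,1]$, the minimax regret equals the value of the game without lies, up to polylogarithmic factors (Section 4). This includes finite variance.

**A characterization of the budget–tail frontier.** The equivalence extends to the whole regret distribution, with one lie for each unit of the tail exponent (Section 5). The proof simulates a heavy-tailed instance inside the game while keeping the cost of the simulation light-tailed (Section 6).

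**Comparison principles and linear bandits.** Heavy-tailed noise is the hardest feedback with its estimation rate, and the frontier is invariant under bi-Lipschitz changes of the mean rewards. For linear bandits we determine how the tail exponent depends on the dimension (Section 7).

## 2 Related Work

Three lines of work meet in our result.

**Regret-distribution frontiers.** Simchi-Levi et al. (2025) and Lee & Oh (2026) relate expected regret to regret tails under light-tailed noise, with extensions to linear bandits and reinforcement learning, respectively. Panda & Agrawal (2026) study the tails of asymptotically optimal policies on fixed instances. The closest work is Anonymous (2027), whose question and moment assumption we adopt. Their bounds are tight up to constants for a fixed number of unrelated arms. Ours lose logarithms and cover every class.

**Structured bandits.** Following Bubeck et al. (2013), heavy tails have been studied for particular structures, including linear bandits (Medina & Yang, 2016; Tajdini et al., 2025) and Lipschitz bandits (Lu et al., 2019). For general classes, the haystack dimension (Amin et al., 2011) and the decision–estimation coefficient (Foster et al., 2021; 2023) give upper and lower bounds. Their gaps can involve the logarithm of the class size, which may be polynomial in the horizon. Our equivalence has no such factor.

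**Approximate answers and debiasing.** The game combines the tolerance of statistical queries (Kearns, 1998) with the lies of Rényi–Ulam search (Pelc, 2002). We use the randomized telescoping estimator of McLeish (2011) and Rhee & Glynn (2015), which has also been used to reduce the bias of optimization oracles (Asi et al., 2021). We borrow interval intersection from Devroye et al. (2016). A connection between heavy tails and contamination is familiar in mean estimation (Hopkins et al., 2020). Our contribution is to turn debiasing into a converse for all policies, and to control its heavy-tailed cost at every confidence level. Such a converse is not automatic: in noisy query complexity, weak samples of many inputs can be polynomially cheaper than reliable answers (Gavinsky et al., 2019; Ben-David & Blais, 2020).

## 3 Problem Formulation and Tail Objectives

Let $\mathcal A$ be a finite or countable set of arms, $\mathcal F\subseteq[0,1]^{\mathcal A}$ a known nonempty class, and $T\ge2$ the horizon. For $f\in\mathcal F$, put $f^\star=\sup_a f(a)$ and $\Delta_f(a)=f^\star-f(a)$. Fix $\varepsilon\in(0,1]$ and write

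$$p=1+\varepsilon,\qquad \alpha=\frac{\varepsilon}{1+\varepsilon},\qquad q=\frac1\alpha,\qquad L=8+\lceil\log_2T\rceil .$$

Constants $C$ depend only on $\varepsilon$ unless stated otherwise. We set $\Lambda=CL^{q+11}$ for a sufficiently large $C$.

**Assumption 1** (Structured heavy tails)**.** *An instance $\nu=(\nu_a)_{a\in\mathcal A}$ belongs to $\mathcal H(\mathcal F)$ if its mean function $f$ lies in $\mathcal F$ and $\mathbb E_{\nu_a}|Y-f(a)|^p\le1$ for every $a$.*

Pulling $a$ gives a fresh sample from $\nu_a$. Pseudo-regret is $\mathsf{Reg}_T=\sum_{t\le T}\Delta_f(A_t)$. A known moment bound $v\ge1$ reduces to this case after dividing rewards by $v^{1/p}$.

**The search game.** Before play, an adversary fixes $f\in\mathcal F$ and a table $g:\mathcal A\times\{1,2,\dots\}\to[0,1]$ with

$$|g(a,n)-f(a)|\le n^{-\alpha}.$$

The player repeatedly asks queries $(a,n)$. A query takes $n$ units of time, each adding $\Delta_f(a)$ to $\mathsf{Reg}_T$. The adversary answers with a number in $[0,1]$, chosen as a deterministic function of the queries so far. Each answer different from $g(a,n)$ counts as one *lie*. Play stops after $T$ units of time, possibly in the middle of a query. The player may randomize and is not told the number of lies. An adversary that never lies is *truthful*.

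We speak of *policies* in the bandit and *strategies* in the game.

**Tail objectives.** Let $Q:[0,\infty)\to[0,\infty)$ be nondecreasing. A policy has *profile* $Q$ if

$$\mathbb P\big(\mathsf{Reg}_T>Q(u)\big)\le e^{-u}\tag{1}$$

for every $u\ge0$ and every $\nu\in\mathcal H(\mathcal F)$. A strategy has profile $Q$ if, for every $u\ge0$, (1) holds against every adversary that lies at most $u$ times. A single policy or strategy must serve all values of $u$.

## 4 Expected Regret Without Noise

Let $\mathsf R_T(\mathcal F)$ be the minimax expected regret over $\mathcal H(\mathcal F)$. Let $\mathsf G_T(\mathcal F)$ be the minimax expected regret in the game against truthful adversaries.

**Theorem 1** (Minimax equivalence)**.** *For every class $\mathcal F$,*

$$\Lambda^{-1}\,\mathsf G_T(\mathcal F)\le \mathsf R_T(\mathcal F)\le\Lambda\,\mathsf G_T(\mathcal F)+1 .$$

The proof is in Appendix B.4. The first inequality says that independence and unbiasedness of the noise are worth at most a polylogarithmic factor beyond the confidence intervals they provide for single arms.

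## 5 The Budget–Tail Frontier of a General Class

We first give achievability and then the converse.

**Theorem 2** (From strategies to policies)**.** *Every strategy with profile $Q$ yields a policy with profile $u\mapsto\Lambda Q(u+1)$. If the strategy has expected regret at most $B$ against truthful adversaries, the same policy has expected regret at most $\Lambda B+1$. The policy uses rewards only through medians of means of consecutive pulls of one arm.*

The proof is in Appendix A. For the converse, define

$$w(u)=T^{1/p}u^{\alpha},\qquad u^+=(1+10/L)\,u+8 .$$

**Theorem 3** (From policies to strategies)**.** *Every policy with profile $Q$ yields a strategy with profile*

$$u\mapsto\Lambda\big[Q(u^+)+w(u^+)\big].$$

**Proof intuition.** The strategy runs the policy on artificial rewards. For each pull it buys an answer of duration $n$ with probability about $1/n$, and multiplies the resulting correction by $n$. Each scale costs one unit of time on average. Its contribution to the $p$-th moment is of order $n^{-1}(n\cdot n^{-\alpha})^p=1$. Thus any table can be presented as a legal heavy-tailed instance, and a lie looks like one outlier.

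This simulation is not tail-safe: with probability about $1/T$, it spends the whole horizon on its first arm. The strategy must therefore refuse some queries, without knowing the gaps and without invalidating the policy's guarantee. Section 6 gives the rule, and Appendix B proves the theorem.

**Comparing the models at a fixed budget.** Call $(B,z,u)$ *feasible in the bandit* if some policy has worst-case expected regret at most $B$ and worst-case $\mathbb P(\mathsf{Reg}_T>z)\le e^{-u}$. Call it *feasible in the game* if some strategy meets the first bound against truthful adversaries and the second against at most $u$ lies.

**Corollary 1** (Equality of frontiers)**.** *Let $B\ge w(1)$ and $z\ge w(u^+)$. If $(B,z,u^+)$ is feasible in either model, then $(CL\Lambda B,\,2\Lambda z,\,u)$ is feasible in the other.*

**Unrelated arms.** The game explains the exponent of Anonymous (2027) by counting. Put $\Delta=z/T$. A query that resolves a gap $\Delta$ takes time about $\Delta^{-q}$ and costs regret $\Delta^{-1/\varepsilon}$. Among $K$ arms, some suboptimal arm receives only about $B\Delta^{1/\varepsilon}/K$ such queries. That many lies would hide its being optimal. With $R_T^\star=K^\alpha T^{1/p}$, this count equals $(B/R_T^\star)(z/R_T^\star)^{1/\varepsilon}$.

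The corresponding quantiles have order $R_T^\star[\rho+(u/\rho)^\varepsilon]$, which is at least $w(u)$ for every $\rho$. The additive term in Theorem 3 is therefore dominated by the two-armed frontier.

## 6 Metered Multilevel Simulation

The construction needs three components: a query procedure that tolerates lies, an estimate of $f^\star$, and a rule for refusing expensive queries. Put $b=L^2$ and let $J$ be the least integer with $b^J>T$, so $J+1\le L$. Set

$$N=\lceil b(8L)^q\rceil,\qquad M=Nb^J,\qquad \kappa=\frac1{8M^2},\qquad \Gamma=\frac{2M^2+1}{\kappa},$$

$$D=\lceil2L\ln\Gamma\rceil,\qquad H=110L^3,\qquad \Lambda_0=LDN,\qquad\Lambda_1=b\Lambda_0\le CL^{q+7}.$$

**Probes.** For $0\le j\le J$, a *level-$j$ probe* of $a$ asks $(a,Nb^i)$ exactly $Db^{j-i}$ times for each $i=0,\dots,j$. Let $y_i$ be the median answer for $i$, rounded down to a multiple of $1/M$. Put $\tau_i=2(Nb^i)^{-\alpha}$. The probe returns $x_j=y_j$ and the least point $\widehat f$ of

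$$[0,1]\cap\bigcap_{i\le i_1}[y_i-\tau_i,\,y_i+\tau_i],$$

where $i_1\le j$ is the largest index for which this set is nonempty.

The probe takes between $DNb^j$ and $\Lambda_0b^j$ units of time. In particular, a level-$J$ probe never finishes. A probe is *clean* if it contains fewer than $D/2$ lies, and *spoiled* otherwise.

**Proposition 1** (Probe accuracy)**.** *A clean level-$j$ probe has $|\widehat f-f(a)|\le\frac12b^{-j\alpha}$. A spoiled one containing $\ell$ lies has $|\widehat f-f(a)|\le4(\ell/b^j)^\alpha$.*

The proof is in Appendix B.1.

**The benchmark.** A policy with small regret collects an average reward near $f^\star$. We therefore estimate $f^\star$ from the artificial rewards $Y_1,Y_2,\dots$. For each integer $i\ge1$, let $S_t^{(i)}$ be the sum of $Y_1,\dots,Y_t$ after clipping each to $[-(T/i)^{1/p},(T/i)^{1/p}]$.

**The meter.** After each probe, the strategy records a charge that estimates the cost of probing deeper. When the accumulated charge exceeds an allowance, it ends the round and resets the meter. Write $\bar Q=Q+w$.

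**Algorithm 1** Metered Multilevel Simulation

**Input:** a policy $\pi$ with profile $Q$. Set $r=1$ and $W=0$.

For rounds $t=1,2,\dots$, until the game ends:

1. Get an arm $a_t$ from $\pi$. Draw an independent depth $\zeta_t\in\{0,\dots,J\}$ with $\mathbb P(\zeta_t\ge j)=b^{-j}$.
2. Set $m_t=\max_{i\ge r/L}\big(S_{t-1}^{(i)}-9w(i)\big)/t$, the maximum being over integers.
3. For $j=0,\dots,\zeta_t$, run a level-$j$ probe of $a_t$ and compute the charge
$$c=b^j\left[\frac{\big(m_t-\widehat f-\tfrac12b^{-j\alpha}\big)_+}{\bar Q(r/L)}+\frac1t\right].$$
If $W+c\le H/r$, *accept* and add $c$ to $W$. Otherwise *refuse*: increase $r$ by one, set $W=0$, and leave this loop.
4. With $j$ the last level probed, give $\pi$ the reward $Y_t=x_0+\sum_{i=1}^jb^i(x_i-x_{i-1})$.

A refusal forces a stop that would have occurred with probability $1-1/b$ anyway, so it barely changes the law seen by $\pi$. Many refusals require many separate large charges, which is exponentially unlikely while $\pi$ performs well.

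**History-dependent extension.** Independent rewards correspond to a table fixed in advance. Martingale noise corresponds to errors chosen during play.

**Corollary 2** (Martingale noise)**.** *Allow reward laws to depend on the past and on a hidden state, with conditional mean $f(A_t)$ and conditional centered $p$-th moment at most one. Remove the table from the game, and count an answer as a lie only if its error exceeds $n^{-\alpha}$. Theorems 1–3 hold for this pair of models.*

## 7 Consequences of the Equivalence

The first two consequences use both directions of the equivalence.

**The hardest feedback.** Call a feedback model *estimable* if $m$ pulls of $a$ give an estimate within $c_0m^{-\alpha}$ of $f(a)$ with probability at least $15/16$. The estimate must be independent of the past, with a law determined by $(a,m)$ and the instance. It may be biased, and $f(a)$ need not be a mean.

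**Corollary 3** (Universality of heavy tails)**.** *A policy for $\mathcal H(\mathcal F)$ with profile $Q$ yields a policy with profile $\Lambda^2\bar Q((u+1)^+)$ for every estimable model with $f\in\mathcal F$. The minimax regret of that model is at most $\Lambda^2\mathsf R_T(\mathcal F)+1$. Here $\Lambda$ also depends on $c_0$.*

For example, the risk-adjusted score $\mathbb EY-\mathbb E|Y-\mathbb EY|$ is estimable by its plug-in estimate under our moment bound. A heavy-tailed policy for any structure thus gives a risk-averse policy for scores with that structure.

**Comparison of classes.** The frontier depends only on distances and gaps.

**Corollary 4** (Comparison principle)**.** *Let $\lambda\ge1$, and let $f\mapsto\tilde f$ map $\mathcal F$ into $\tilde{\mathcal F}$. Suppose that for all $f,h\in\mathcal F$ and all $a$,*

$$|\tilde f(a)-\tilde h(a)|\le\lambda|f(a)-h(a)|,\qquad\Delta_f(a)\le\lambda\Delta_{\tilde f}(a).$$

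*Then a policy for $\tilde{\mathcal F}$ with profile $Q$ yields one for $\mathcal F$ with profile $2\lambda^{q+1}\Lambda^2\bar Q((u+1)^+)$. Moreover, $\mathsf R_T(\mathcal F)\le2\lambda^{q+1}\Lambda^2\mathsf R_T(\tilde{\mathcal F})+1$.*

In particular, composing any class with a known increasing bi-Lipschitz link leaves its frontier unchanged, to the accuracy of Corollary 1.

**Linear bandits.** Let $\mathcal A\subset\mathbb R^d$ be finite, and let $\mathcal F$ consist of the linear functions with values in $[0,1]$ on $\mathcal A$. Tajdini et al. (2025) obtain expected regret of order $R_d=d^{1/2+\alpha}T^{1/p}$, up to logarithms. We determine what a larger budget buys.

**Theorem 4** (Linear budget–tail frontier)**.** *For every such $\mathcal A$ and every $\rho\ge1$, some policy has profile*

$$\Lambda^2R_d\Big[\rho+\Big(\frac{u}{d\rho}\Big)^{\varepsilon}\Big].$$

*Conversely, for each $d\ge3$ there is an $\mathcal A$ on which every policy with worst-case expected regret at most $B$ satisfies, for all $z\in[3B,T/24]$,*

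$$\sup_{\nu}\mathbb P_\nu(\mathsf{Reg}_T>z)\ge\frac12\exp\Big\{-Cd\,\frac B{R_d}\Big(\frac z{R_d}\Big)^{1/\varepsilon}\Big\}.$$

Up to polylogarithmic factors, the optimal exponent at budget $\rho R_d$ is thus $d\rho(z/R_d)^{1/\varepsilon}$. The factor $d$ has no counterpart in the formula for unrelated arms. The proof is in Appendix D.

## 8 Conclusion and Limitations

Under a moment bound of order at most two, the attainable regret distributions of any bandit class are described by a search game with approximate answers and lies. Upper and lower bounds can both be proved in that game.

The characterization is an equivalence of models, and the game must still be solved for each class. Its logarithmic factors are large and are not uniform as $\varepsilon\downarrow0$. The tail equivalence does not resolve quantiles below $w(u)$, although Theorem 1 has no such restriction. The horizon and moment parameters are assumed known.

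## REFERENCES

K. Amin, M. Kearns, and U. Syed. Bandits, query learning, and the haystack dimension. *COLT*, 2011.

Anonymous. The price of tail safety in heavy-tailed bandits. Submitted to *ICLR*, 2027.

H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford. Stochastic bias-reduced gradient methods. *NeurIPS*, 2021.

S. Ben-David and E. Blais. A tight composition theorem for the randomized query complexity of partial functions. *FOCS*, 2020.

S. Bubeck, N. Cesa-Bianchi, and G. Lugosi. Bandits with heavy tail. *IEEE Transactions on Information Theory*, 2013.

L. Devroye, M. Lerasle, G. Lugosi, and R. I. Oliveira. Sub-Gaussian mean estimators. *Annals of Statistics*, 2016.

D. J. Foster, S. M. Kakade, J. Qian, and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

D. J. Foster, N. Golowich, and Y. Han. Tight guarantees for interactive decision making with the decision-estimation coefficient. *COLT*, 2023.

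D. Gavinsky, T. Lee, M. Santha, and S. Sanyal. A composition theorem for randomized query complexity via max-conflict complexity. *ICALP*, 2019.

S. B. Hopkins, J. Li, and F. Zhang. Robust and heavy-tailed mean estimation made simple, via regret minimization. *NeurIPS*, 2020.

M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 1998.

T. Lattimore, C. Szepesvári, and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.

H. Lee and M. Oh. Unified framework of distributional regret in multi-armed bandits and reinforcement learning. *COLT*, 2026.

S. Lu, G. Wang, Y. Hu, and L. Zhang. Optimal algorithms for Lipschitz bandits with heavy-tailed rewards. *ICML*, 2019.

D. McLeish. A general method for debiasing a Monte Carlo estimator. *Monte Carlo Methods and Applications*, 2011.

A. M. Medina and S. Yang. No-regret algorithms for heavy-tailed linear bandits. *ICML*, 2016.

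S. Panda and S. Agrawal. Regret tail characterization of optimal bandit algorithms with generic rewards. arXiv:2604.14876, 2026.

A. Pelc. Searching games with errors—fifty years of coping with liars. *Theoretical Computer Science*, 2002.

C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 2015.

D. Simchi-Levi, Z. Zheng, and F. Zhu. Regret distribution in stochastic bandits: Optimal trade-off between expectation and tail risk. arXiv:2304.04341, 2025.

A. Tajdini, J. Scarlett, and K. Jamieson. Improved regret bounds for linear bandits with heavy-tailed rewards. arXiv:2506.04775, 2025.

M. J. Todd. *Minimum-Volume Ellipsoids: Theory and Algorithms*. SIAM, 2016.

B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Annals of Mathematical Statistics*, 1965.

# A Proof of Achievability

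*Proof of Theorem 2.* The inequality of von Bahr & Esseen (1965) gives $\mathbb E|\bar Y_m-f(a)|^p\le2m^{-\varepsilon}$ for the mean of $m$ pulls. By Markov's inequality, Assumption 1 is estimable with $c_0=32$. We use only estimability.

If $k$ independent estimates are each inaccurate with probability at most $\delta$, their median is inaccurate with probability at most $(2\sqrt\delta)^k$. Put $\eta_n=n^{-\alpha}/(2L)$ and $\delta=(16e^2T^2)^{-2}$. Take the median of $O(L)$ estimates, each based on $n\lceil(2Lc_0)^q\rceil$ pulls, and clip it to $[0,1]$. The result is within $\eta_n$ of $f(a)$ with probability at least $1-\delta$. It uses $\Lambda_2n$ pulls, where the integer $\Lambda_2\le\Lambda$ does not depend on $n$. For the analysis, draw $T$ independent copies of this estimate in advance for every pair $(a,n)$.

**The policy.** Run the strategy, and compute a fresh estimate at each query. Repeated queries must receive consistent answers, which we arrange as follows. Fix $(a,n)$. For $0\le i\le I=\lfloor\log_2T\rfloor$, let $\mu_i$ be the median of its first $2^i$ estimates. Define $y_0=\mu_0$ and

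$$y_i=\begin{cases}y_{i-1},&|y_{i-1}-\mu_i|\le2i\eta_n,\\ \mu_i,&\text{otherwise.}\end{cases}$$

Answer the $k$-th occurrence of $(a,n)$ with $y_{\lfloor\log_2k\rfloor}$. Stop after $T$ pulls. If we complete the game using the pre-drawn estimates, the bandit regret is at most $\Lambda_2$ times the game regret.

**The table.** By construction, $|y_i-\mu_i|\le2i\eta_n$. Call $\mu_i$ accurate if it is within $\eta_n$ of $f(a)$. If $\mu_{i-1}$ and $\mu_i$ are both accurate, the triangle inequality gives $y_i=y_{i-1}$.

Let $i_*\in\{0,\dots,I+1\}$ be least such that $\mu_i$ is accurate for all $i_*\le i\le I$. Set $g(a,n)=y_{i_*}$, or $g(a,n)=f(a)$ if $i_*=I+1$. Then $|g(a,n)-f(a)|\le(2I+1)\eta_n\le n^{-\alpha}$. The pair produces at most $\ell_{a,n}=2^{i_*}-1$ lies. Since $i_*=i+1$ forces $\mu_i$ to be inaccurate,

$$\mathbb Ee^{\ell_{a,n}}\le1+\sum_{i\ge0}(2e^2\sqrt\delta)^{2^i}\le1+\frac1{4T^2}.$$

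**The guarantees.** Reveal all estimates of a pair when it is first queried. They are independent of everything revealed earlier, and at most $T$ pairs are queried. The total number $\ell$ of lies therefore satisfies

$$\mathbb Ee^{\ell}\le e^{1/(4T)}.\tag{A.1}$$

Conditionally on all the estimates, the answers come from a deterministic adversary. Modify it to answer truthfully after $\lfloor u+1\rfloor$ lies. This does not change play when $\ell\le u+1$. Hence the game regret exceeds $Q(u+1)$ with probability at most $(1+e^{1/4})e^{-u-1}\le e^{-u}$.

Finally, (A.1) gives $\mathbb P(\ell\ge1)\le1/T$. Comparison with the truthful adversary bounds the expected bandit regret by $\Lambda_2B+1$. □

# B Proof of the Converse

Fix an adversary with mean function $f$ and table $g$, and write $\Delta=\Delta_f$. Lemma 1 builds a bandit instance from the table. Lemma 2 compares the simulation with that instance, and Lemma 3 controls the benchmark.

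## B.1 Probe accuracy

*Proof of Proposition 1.* The indices $i\le j$ with $Db^{j-i}>2\ell$ form an initial segment. For each of them, a majority of the answers are truthful, so $|y_i-f(a)|\le\tau_i$. If $i$ is the last such index, then $i_1\ge i$ and $|\widehat f-f(a)|\le2\tau_i$.

For a clean probe, $i=j$ and $2\tau_j\le\frac12b^{-j\alpha}$. If $i<j$, then $Db^{j-i-1}\le2\ell$. Thus $Nb^i\ge b^{i+1}\ge b^j/\ell$, and $2\tau_i\le4(\ell/b^j)^\alpha$. If the segment is empty, then $\ell\ge b^j$ and the bound is trivial. □

## B.2 The reference instance

For $j<J$, let $h_j(a)$ be $g(a,Nb^j)$ rounded down to a multiple of $1/M$. Put $h_J(a)=f(a)$ and

$$Z_j(a)=h_0(a)+\sum_{i=1}^jb^i\big(h_i(a)-h_{i-1}(a)\big).$$

Call a round clean if all its probes are clean, and spoiled otherwise. A clean round ending at level $j$ returns $Z_j(a_t)$. Every completed round returns an element of

$$\mathcal Y=\{y\in M^{-1}\mathbb Z:|y|\le M\},\qquad|\mathcal Y|=2M^2+1 .$$

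Let $\zeta$ have the law of $\zeta_t$. Define $\nu_a$ as the law of a reward that equals $Z_\zeta(a)$ with probability $1-2\kappa$, is uniform on $\mathcal Y$ with probability $\kappa$, and equals $2f(a)$ with probability $\kappa$.

**Lemma 1** (Legality)**.** *The instance $\nu$ has mean function $f$ and belongs to $\mathcal H(\mathcal F)$.*

*Proof.* Since $\mathbb P(\zeta\ge i)=b^{-i}$, the mean of $Z_\zeta(a)$ telescopes to $f(a)$. The other two components have means $0$ and $2f(a)$. As $|h_i(a)-f(a)|\le\tau_i$, Minkowski's inequality gives

$$\|Z_\zeta(a)-f(a)\|_p\le\tau_0+\sum_{i=1}^J2\tau_{i-1}b^{i\alpha}\le4L(b/N)^\alpha\le\tfrac12 .$$

The centered $p$-th moment is thus at most $\frac12+2\kappa(M+1)^2\le1$. □

The *history* after round $t$ consists of the random seed of $\pi$ and $Y_1,\dots,Y_t$. It determines $a_{t+1}$. For a bounded nonnegative function $\psi$ of the full history, let $\varphi_t=\mathbb E_\nu[\psi\mid\text{history after }t]$, defined on every history by iterated integration. Let $r_t$ and $s_t$ count the refusals and spoiled rounds among the first $t$ rounds.

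**Lemma 2** (Domination)**.** *In the game,*

$$\Phi_t=\varphi_t\,(1-1/b)^{r_t}\,\Gamma^{-s_t}\,(1-2\kappa)^t\,\mathbf 1\{\text{round }t\text{ is completed}\}$$

*is a nonnegative supermartingale, with $\Phi_0=\varphi_0$ and $\mathbb E\Phi_0=\mathbb E_\nu\psi$.*

*Proof.* Condition on the first $t-1$ rounds, and write $\varphi(y)$ for the value of $\varphi_t$ when $Y_t=y$. The outcome of round $t$ now depends only on $\zeta_t$.

Suppose the round can end cleanly at level $j<J$. If the charge at that level is refused, this ending has probability $b^{-j}$ and carries weight $1-1/b$. If the charge is accepted, it has probability $b^{-j}(1-1/b)$ and weight one. In both cases its weighted contribution is $\mathbb P(\zeta=j)\varphi(Z_j(a_t))$.

The spoiled endings together contribute at most

$$\Gamma^{-1}\max_{y\in\mathcal Y}\varphi(y)\le\frac{\kappa}{|\mathcal Y|}\sum_{y\in\mathcal Y}\varphi(y).$$

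After multiplication by $1-2\kappa$, the total is at most $\int\varphi\,d\nu_{a_t}=\varphi_{t-1}$. □

We will use that $(1-2\kappa)^T\ge1/2$.

**Lemma 3** (Clipped sums)**.** *For each integer $i\ge1$,*

$$\mathbb P_\nu\Big(\exists t\le T:\ \Big|S_t^{(i)}-\sum_{s\le t}f(a_s)\Big|>9w(i)\Big)\le2e^{-i}.$$

*Proof.* Put $h=(T/i)^{1/p}$ and let $\tilde Y$ be a clipped reward from arm $a$. Since $\mathbb E|Y|^p\le4$, we have $|\mathbb E\tilde Y-f(a)|\le4h^{1-p}$ and $\mathbb E\tilde Y^2\le4h^{2-p}$. The inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives

$$\mathbb Ee^{\pm(\tilde Y-f(a))/h}\le e^{8h^{-p}}.$$

Apply Ville's maximal inequality for each sign, and note that $h(8Th^{-p}+i)=9w(i)$. □

We also need a Chernoff bound. If adapted variables $\xi_t\in[0,1]$ have conditional means summing to at most $\mu$, then for $\lambda>0$,

$$\mathbb P\Big(\sum_t\xi_t\ge x\Big)\le\exp\{(e^\lambda-1)\mu-\lambda x\}.\tag{B.1}$$

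This follows from $e^{\lambda\xi}\le1+(e^\lambda-1)\xi$.

## B.3 Tail bound

*Proof of Theorem 3.* Suppose the adversary lies at most $u$ times. Put

$$k=\Big\lceil\frac{u+3}{1-4/L}\Big\rceil .$$

Since $L\ge8$, we have $u\le k$ and $(1+1/L)k\le u^+$. At most $2u/D\le k/2$ rounds are spoiled.

Let $\mathcal E_t$ be the event that $\sum_{s\le t}\Delta(a_s)>Q(k)$, or that the deviation in Lemma 3 has occurred by round $t$ for some $i\ge k$. These events increase with $t$. The profile of $\pi$ and Lemmas 1 and 3 give $\mathbb P_\nu(\mathcal E_T)\le5e^{-k}$.

Call round $t$ *regular* if it is started, $\mathcal E_{t-1}$ has not occurred, and $r\le(L+1)k$ at its start. Regularity is determined before $\zeta_t$ is drawn. The regular rounds form an initial segment, so

$$\sum_{t\text{ regular}}\Delta(a_t)\le Q(k)+1\le\bar Q(k).\tag{B.2}$$

In a regular round, the index $i=2k$ is admissible in the definition of $m_t$. Hence

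$$m_t\ge\frac{(t-1)f^\star-Q(k)-18w(2k)}{t}\ge f^\star-\frac{37\bar Q(k)}t.\tag{B.3}$$

If also $r>Lk$, every admissible index exceeds $k$, and therefore

$$m_t\le f^\star.\tag{B.4}$$

**Step 1: the simulated policy rarely fails.** Apply Lemma 2 with $\psi=\mathbf 1_{\mathcal E_T}$. If $\mathcal E_t$ holds at the end of a regular round, then $\varphi_t=1$, $r_t\le(L+1)k$, and $s_t\le2u/D$. Our choices of $b$ and $D$ give

$$(1-1/b)^{-(L+1)k}\le e^{3k/L},\qquad\Gamma^{2u/D}\le e^{k/L}.$$

By Ville's inequality, such a round exists with probability at most $10e^{-(1-4/L)k}$.

**Step 2: there are few refusals.** Let *stretch $r$* consist of the rounds that start with counter value $r$. Suppose refusal number $(L+1)k$ occurs in a regular round. Then each of the $k$ stretches with $Lk<r\le(L+1)k$ has ended. The charges in each one, including the refused charge, sum to more than $H/r\ge\theta:=H/(2Lk)$. At least $k/2$ of these stretches contain only clean rounds.

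In those rounds, (B.4) and Proposition 1 bound the total charge of round $t$ by

$$X_t=\Big(\frac{\Delta(a_t)}{\bar Q(k)}+\frac1t\Big)\sum_{j\le\zeta_t}b^j .$$

Put $\xi_t=\mathbf 1\{t\text{ regular}\}\min\{X_t/\theta,1\}$. Each of these stretches contributes at least one to $\sum_t\xi_t$, so $\sum_t\xi_t\ge k/2$.

On the other hand, $\mathbb E\sum_{j\le\zeta_t}b^j=J+1\le L$. By (B.2), the conditional means of the $\xi_t$ sum to at most

$$\frac{L(2+\ln T)}{\theta}\le\frac{2L^3k}{H}=\frac k{55}.$$

Inequality (B.1) with $\lambda=4$ bounds the probability of the supposed event by $e^{-k}$.

Outside the events of Steps 1 and 2, every round that starts is regular.

**Step 3: gaps too small for the meter to detect.** Define

$$X'_t=\sum_{j\le\zeta_t,\ b^j\le T/k}b^j\min\{\Delta(a_t),b^{-j\alpha}\}.$$

Then $X_t'\le L(T/k)^{1/p}=Lw(k)/k$, and its conditional mean is at most $L\Delta(a_t)$. Apply (B.1) with $\lambda=1$ after rescaling, and use (B.2). With probability at least $1-e^{-k}$,

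$$\sum_{t\text{ regular}}X'_t\le3L\bar Q(k).\tag{B.5}$$

**Step 4: the regret.** Assume that all rounds are regular and that (B.5) holds. Level-zero probes cost at most $\Lambda_0\bar Q(k)$.

Every other probe directly follows a completed probe of the same arm. Let that predecessor have level $j$, contain $\ell$ lies, and have accepted charge $c$. Let $\sigma\le\Lambda_1b^j$ be the time actually spent on the new probe. Put $U=\widehat f+\frac12b^{-j\alpha}$ for the predecessor, and write

$$\Delta(a_t)=(f^\star-m_t)+(m_t-U)+(U-f(a_t)).$$

By (B.3) and $r/L\le u^+$, the first two terms sum to at most $37\bar Q(u^+)c/b^j$. By Proposition 1, the third is at most $4(\ell/b^j)^\alpha+b^{-j\alpha}$. It follows that

$$\Delta(a_t)\le37\bar Q(u^+)\frac c{b^j}+4\Big(\frac\ell{b^j}\Big)^\alpha+\min\{\Delta(a_t),b^{-j\alpha}\}.$$

Multiply by $\sigma$ and sum over these probes.

- Accepted charges total at most $\sum_{r\le T}H/r\le HL$. The first term contributes at most $37\Lambda_1HL\,\bar Q(u^+)$.
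- We have $\sum\sigma\le T$ and $\sum\ell\le k$. By Hölder's inequality, the second term contributes at most $4T^{1-\alpha}(\Lambda_1k)^\alpha\le4\Lambda_1w(k)$.
- In the third term, probes with $b^j>T/k$ contribute at most $T(k/T)^\alpha=w(k)$. The others contribute at most $3\Lambda_1L\bar Q(k)$, by (B.5).

Thus $\mathsf{Reg}_T\le C\Lambda_1L^4\bar Q(u^+)\le\Lambda\bar Q(u^+)$. The excluded events have total probability at most $12e^{-(1-4/L)k}\le e^{-u}$. Algorithm 1 does not depend on $u$, so the bound holds for every $u$ with the same strategy. □

## B.4 Expected regret

*Proof of Theorem 1.* The upper bound follows from Theorem 2. For the lower bound, take any policy and run Algorithm 1 without the meter against a truthful adversary. There are no refusals or spoiled rounds. Given the past, a round has expected duration at most $\sum_{j\le J}b^{-j}\Lambda_0b^j\le L\Lambda_0$.

Lemma 2 with $\psi=\Delta(a_t)$, evaluated after round $t-1$, gives

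$$\mathbb E\big[\Delta(a_t)\mathbf 1\{\text{round }t\text{ starts}\}\big]\le2\,\mathbb E_\nu\Delta(a_t).$$

The expected game regret is therefore at most $2L\Lambda_0\,\mathbb E_\nu\mathsf{Reg}_T$, and $\nu\in\mathcal H(\mathcal F)$ by Lemma 1. □

# C Corollaries and the History-Dependent Extension

*Proof of Corollary 1.* A feasible strategy has the profile equal to $z$ on $[0,u^+]$ and to $\max\{z,T\}$ afterwards. Both conclusions then follow from Theorem 2.

By Markov's inequality, a feasible policy has the profile $Q(s)=\min\{Be^s,z\}$ for $s\le u^+$ and $Q(s)=Be^s$ afterwards. Theorem 3 gives the threshold $2\Lambda z$ at level $u$. For $s\le L$ we have $s^+\le s+18$. Integrating the quantiles against a truthful adversary bounds the expected regret by

$$\int_0^L\Lambda\big[Be^{s+18}+w(s+18)\big]e^{-s}\,ds+Te^{-L}\le CL\Lambda B.\qquad\square$$

*Proof of Corollary 2.* For achievability, answer every query with a fresh median of means. The martingale von Bahr–Esseen inequality bounds the conditional $p$-th moment of a sum of $m$ noise terms by $Cm$ (see Anonymous, 2027, Appendix A.2). With a suitable $c_0$, each answer is a lie with conditional probability at most $\delta$, so (A.1) holds. Extend the instance by noiseless rewards after time $T$. Fixing its internal randomness makes the answers a deterministic function of the queries, and the rest of Appendix A applies.

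For the converse, Proposition 1 is unchanged, and Lemma 3 uses only conditional moments. It remains to replace the reference instance. Its hidden state is either a position of the simulated game or a dead state, in which it always returns $f(a)$.

Consider a live position and an arm $a$. Let $j_0<J$ be the largest level such that probes $0,\dots,j_0$ would be reached, completed, and clean if $\zeta_t=J$. Take $j_0=-1$ if there is none. Set $h_j=x_j$ for $j\le j_0$ and $h_j=f(a)$ for $j>j_0$. The instance acts as follows.

- With probability $1-2\kappa$, it returns $Z_\zeta$. If $\zeta\le j_0$, it moves to the position in which the round ended at level $\zeta$. Otherwise it dies.
- With probability $\kappa$, it draws $j$ uniformly from $\{0,\dots,J-1\}$. If the round can end at level $j$, it returns that reward and moves to that position. Otherwise it returns zero and dies.
- With probability $\kappa$, it returns the constant that makes the conditional mean $f(a)$, and dies.

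The last two components lie within $M+1$ of $f(a)$, so the moment bound in Lemma 1 holds. Include the hidden state in the history. The proof of Lemma 2 then applies, because there are at most $J$ spoiled endings and $\Gamma^{-1}\le\kappa/J$. Appendices B.3 and B.4 use nothing else about $\nu$. □

*Proof of Corollary 3.* Apply Theorem 3, or the first inequality of Theorem 1. Then apply Appendix A, which assumes only estimability. □

*Proof of Corollary 4.* For each $a$, the map $f(a)\mapsto\tilde f(a)$ is well defined and $\lambda$-Lipschitz. Extend it to a $\lambda$-Lipschitz map $\chi_a:[0,1]\to[0,1]$, and put $m=\lceil\lambda^q\rceil$.

Run a strategy for $\tilde{\mathcal F}$, serving its query $(a,n)$ by asking $(a,mn)$ and applying $\chi_a$ to the answer. The table $\chi_a(g(a,mn))$ is valid for $\tilde f$, and no new lies arise. Regret grows by a factor of at most $\lambda m\le2\lambda^{q+1}$. Theorems 1–3 transfer this comparison to the bandit. □

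# D The Linear Frontier

## D.1 Upper bound

We may assume $d\le T$, since otherwise $R_d\ge T$. We use the following design result (Todd, 2016; Lattimore et al., 2020). Every finite subset of $\mathbb R^d$ carries a distribution $\gamma$, supported on at most $s=Cd\log(ed)$ points, such that $a^\top V^{-1}a\le2d$ throughout the set. Here $V=\sum_x\gamma_xxx^\top$ is inverted on the span of the set.

The strategy is deterministic and runs in phases $n=1,2,4,\dots$. In phase $n$, take such a design on the surviving arms. Probe each support point $x$ at the least level $j\ge0$ with $b^j\ge\gamma_xn$, and set $\widehat\theta=V^{-1}\sum_x\gamma_xx\widehat f_x$. With $\beta=\rho R_d$, discard arms whose estimated value is more than $2\beta/n$ below the largest. This choice of radius follows Anonymous (2027).

A complete phase takes between $2n$ and $\Lambda_1(n+s)$ units of time. Hence every phase that starts has $n\le T$, and its probes have level at most $J$.

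Suppose there are at most $u$ lies, of which $\ell_x$ fall in the probe of $x$. Proposition 1 gives $|\widehat f_x-f(x)|^q\le4^q(1+\ell_x)/(\gamma_xn)$. By Cauchy–Schwarz and $q\ge2$, every surviving arm satisfies

$$|\langle\widehat\theta,a\rangle-f(a)|\le\sqrt{2d}\Big(\sum_x\gamma_x|\widehat f_x-f(x)|^q\Big)^{\alpha}\le6\sqrt d\Big(\frac{s+u}n\Big)^\alpha .$$

This is at most $\beta/n$ whenever

$$n\le n_*:=\Big(\frac{\beta}{6\sqrt d\,(s+u)^\alpha}\Big)^p .$$

Through these phases an optimal arm survives, and the survivors of phase $n$ have gap at most $4\beta/n$. Since gaps are at most one and $\beta\ge1$, every arm played in any phase $n$ has gap at most $\min\{1,\,8\beta/n+8\beta/n_*\}$. Therefore

$$\mathsf{Reg}_T\le L\Lambda_1(8\beta+s)+\frac{8T\beta}{n_*}\le CL^2\Lambda_1\rho R_d+CR_d\Big(\frac{s+u}{d\rho}\Big)^\varepsilon .$$

We used $s\le CdL$, $d\le R_d$, and $R_d^p=d^{p/2+\varepsilon}T$. Theorem 2 now gives the profile in Theorem 4. □

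## D.2 Lower bound

We average the rare-spike argument of Anonymous (2027) over directions. Take

$$\mathcal A=\{e_1\}\cup\{(0,1,x):x\in\{\pm1\}^{d-2}\},\qquad\Delta=3z/T\le1/8 .$$

The base instance has deterministic rewards: $\frac12+\Delta$ on $e_1$ and $\frac12$ elsewhere. For $v\in\{\pm1\}^{d-2}$, put

$$\delta_v(x)=\frac{2\Delta\langle v,x\rangle}{d-2},\qquad\beta_v(x)=|2\delta_v(x)|^q\le\tfrac14 .$$

Instance $v$ adds a spike $\delta_v(x)/\beta_v(x)$ to the reward of $(0,1,x)$ with probability $\beta_v(x)$, and adds nothing when $\delta_v(x)=0$. Its means are linear and lie in $[0,1]$. Its noise has $p$-norm at most $\frac12+|\delta_v(x)|\le1$. In this instance $e_1$ has gap $\Delta$.

Draw $v$ uniformly. Khintchine's inequality gives $\mathbb E_v\beta_v(x)\le C\Delta^qd^{-q/2}$. On the base instance, the policy makes at most $B/\Delta$ pulls outside $e_1$ in expectation. By Markov's inequality, with probability at least $1/2$ over $v$ and the policy's seed, the base trajectory has both of these properties:

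- it makes at most $4B/\Delta\le T/2$ pulls outside $e_1$;
- the values of $\beta_v$ on those pulls sum to at most $CB\Delta^{1/\varepsilon}d^{-q/2}$.

Given such a $v$ and seed, instance $v$ produces no spike along this trajectory with probability at least $\exp\{-2CB\Delta^{1/\varepsilon}d^{-q/2}\}$. The policy then follows the base trajectory and has regret at least $T\Delta/2>z$. Finally, $R_d^q=d^{q/2+1}T^{1/\varepsilon}$ gives

$$B\Delta^{1/\varepsilon}d^{-q/2}=3^{1/\varepsilon}\,d\,\frac B{R_d}\Big(\frac z{R_d}\Big)^{1/\varepsilon}.$$

Averaging over $v$ completes the proof of Theorem 4. □
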